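# LIMITS OF EMPIRICAL MEAN–DEVIATION PROBLEMS WITH MANY HEAVY-TAILED ASSETS

Claude

*Autonomous unpublished manuscript*

We ask what an empirical portfolio problem with a nested expectation estimates when the number $n$ of assets grows with the number $N$ of independent observations. Returns are nonnegative, with tails dominated by a Pareto tail of index $\alpha>1$. The integrands are Lipschitz and asymptotically linear. Let $n=o(N^\alpha)$. If the largest observed return is of smaller order than $N$, the estimate is consistent. If it is of larger order and a coercivity condition holds, the empirical problem approximates a different, explicit problem, in which the inner expectation can be shifted freely along a ray.

For the mean–absolute deviation model with risk weight $K>1/2$, this replaces the criterion by the average value-at-risk on an explicit set of portfolios. For $K=1/2$ and $n=o(N^{\alpha-1/(\alpha+1)})$, the risk term disappears. For independent Pareto returns with bounded additive factors, we show that the critical exponents are exact and find the leading term of the optimal value beyond them.

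*Keywords:* stochastic programming, empirical estimates, nested expectation, mean–absolute deviation, average value-at-risk, Pareto tails, growing dimension

*Classification:* 90C15, 60G70, 91G10

## 1. INTRODUCTION

Let $\xi=(\xi_1,\dots,\xi_n)$, $n\ge2$, be a nonnegative vector of gross returns with distribution function $F$. Put
$$X=\Big\{x\in\mathbb R^n:\ x\ge0,\ \sum_k x_k\le1\Big\},\qquad Y_x=x^T\xi .$$
Given $h:[0,\infty)\to\mathbb R^d$ and $g:[0,\infty)\times\mathbb R^d\to\mathbb R$, we consider the problem:

Find
$$\varphi(F)=\max_{x\in X}u_F(x),\qquad u_F(x)=\mathrm E_F\,g\big(Y_x,\mathrm E_Fh(Y_x)\big).\tag{1.1}$$

The choice $h(y)=y$, $g(y,v)=v-2K(v-y)^+$, $K>0$, gives the mean–absolute deviation criterion (see [9])
$$u_F(x)=\mathrm E_FY_x-K\,\mathrm E_F|Y_x-\mathrm E_FY_x|.\tag{1.2}$$
Each semideviation is half of the absolute deviation, so the semideviation models are included.

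The empirical problem uses the empirical distribution function $F^N$ of $N$ observations in place of $F$. We denote any measurable solution of it by $\hat x$.

Kaňková [6, Section 4] studied the convergence of $\varphi(F^N)$ for these problems under Pareto tails, with $n$ fixed; see also [7]. Limit laws in fixed dimension can be found in [4, 17], and finite-sample bounds in [10]. The sensitivity of the absolute deviation model to the number of assets was examined by simulation in [8].

The available error bounds compare $\varphi(F^N)$ with $\varphi(F)$. For independent Pareto returns of index $\alpha$, however, even the sample means cease to converge uniformly when $n$ reaches the order $N^{\alpha-1}$. We ask whether the empirical problem estimates anything beyond that point.

It does, because the inner expectation in (1.1) turns into a decision variable. Theorem 3.2 makes this precise for $n=o(N^\alpha)$, under assumptions A.1–A.4 below and with arbitrary dependence between the assets.

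The table gives the outcome for (1.2) when the returns are independent Pareto variables plus bounded factors and $n\sim N^\nu$, $\nu>0$. In it $\Phi$ is a Fréchet variable, $P\{\Phi\le y\}=\exp(-y^{-\alpha})$, and
$$p=\frac{n^{1/\alpha}}N,\qquad \lambda=\frac{(nN)^{1/\alpha}}N,\qquad \theta=\lambda N^{-1/(\alpha+1)}.\tag{1.3}$$

| Risk weight | Range of $\nu$ | Leading term of $\varphi(F^N)$ |
|---|---|---|
| $K>0$ | $\nu<\alpha-1$ | $\varphi(F)$ |
| $K<1/2$ | $\nu>\alpha-1$ | $(1-2K)\lambda\Phi$ |
| $K=1/2$ | $\alpha-1<\nu<\alpha-\frac1{\alpha+1}$ | $\max_k\mathrm E_F\xi_k$ |
| $K=1/2$ | $\nu>\alpha-\frac1{\alpha+1}$ | $\theta\,(\Phi/(\alpha+1))^{1/(\alpha+1)}$ |
| $K>1/2$ | $\alpha-1<\nu<\alpha$ | the maximum of the criterion (4.1) |
| $K>1/2$ | $\nu>\alpha$ | $2K\kappa p$, where $\mathrm E\min(1,\kappa/\Phi)=\frac1{2K}$ |

**Remarks.**

1. Several ingredients have precedents. Uniform lower bounds on $\ell_1$ balls by truncation and contraction appear in [5], and Bennett-type bounds for maxima of sample means in [2]. Rare large entries are known to spoil $\ell_1$ minimization [11]. Regularizing a random matrix by deleting a small part of it is the theme of [14]. Recording escaping mass through slopes at infinity is familiar from generalized Young measures [1]. To our knowledge, the limit problem and the limit laws given here are new.

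2. We do not use the bounds by marginal distribution functions in [6, Propositions 2.1 and 4.1], which need a further hypothesis on the dependence. For example, let $n=2$, $K=1$, and let $\xi_1$ be uniform on $\{0,1\}$. The choices $\xi_2=\xi_1$ and $\xi_2=1-\xi_1$ have the same marginals, but give the optimal values $0$ and $1/2$.

## 2. SOME DEFINITIONS AND AUXILIARY ASSERTIONS

Both $n$ and $F$ may depend on $N$, and all limits are taken as $N\to\infty$. The functions $g,h$ are fixed. We write $\mathrm E_N,u_N$ for $\mathrm E_{F^N},u_{F^N}$, and $e_k$ for the unit vectors. Constants never depend on $N$, $n$ or $F$. The following assumptions will be used.

**A.1** The functions $g,h$ are Lipschitz. For some $g_\infty\in\mathbb R$ and $h_\infty\in\mathbb R^d$, the functions $g(y,0)-g_\infty y$ and $h(y)-h_\infty y$ are bounded.

**A.2** $F^N$ is determined by independent observations $\xi^1,\dots,\xi^N$ from $F$.

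**A.3** There are constants $\alpha>1$ and $C_0$ such that $\xi_k\ge0$ and $P\{\xi_k>y\}\le C_0y^{-\alpha}$ for all $k$ and $y>0$.

**A.4** There are constants $C_1$ and $c_1>0$ such that $g(0,ah_\infty)+ag_\infty\le C_1-c_1a$ for all $a\ge0$.

The criterion (1.2) satisfies A.1 with $g_\infty=0$, $h_\infty=1$. It satisfies A.4 exactly when $K>1/2$.

### 2.1. The relaxed problem and its stability

For $a\ge0$ put
$$R_F(x,a)=\mathrm E_F\,g\big(Y_x,\mathrm E_Fh(Y_x)+ah_\infty\big)+ag_\infty ,$$
so that $R_F(x,0)=u_F(x)$. The *relaxed problem* is:

Find
$$\bar\varphi(F)=\sup_{x\in X}\bar u_F(x),\qquad \bar u_F(x)=\sup_{a\ge0}R_F(x,a).\tag{2.1}$$

**Lemma 2.1.** Under A.1 and A.3, $|R_F(x,0)|\le C$ and
$$|R_F(x,a)-R_F(x',a')|\le C(\|x-x'\|_1+|a-a'|).$$
If A.4 also holds, then $R_F(x,a)\le C-c_1a$, and the suprema in (2.1) are attained with $a$ bounded by a constant.

*Proof.* By A.3, $\mathrm E_F\xi_k\le C$. The Lipschitz properties give the first two bounds. They also show that $R_F(x,a)$ differs from $g(0,ah_\infty)+ag_\infty$ by at most a constant. The rest follows from A.4 and compactness. □

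### 2.2. Empirical estimates

**Lemma 2.2.** Let A.2 and A.3 hold. If $M\ge1$ and $b\ge n^{1/(2\alpha)}M$, then
$$\mathrm E\max_k\mathrm E_N\big[\xi_k1\{M<\xi_k\le b\}\big]\le C\big(M^{1-\alpha}+b/N\big).$$

*Proof.* Put $D=b/M$, $\beta=(\alpha-1)/2$, $\ell=\beta D^{-1}\ln D$ and $V_k=M^{-1}\xi_k1\{M<\xi_k\le b\}$.

The convex function $\ell y-\beta\ln y$ is at most $\beta$ at $y=1$ and vanishes at $y=D$. Hence $e^{\ell y}\le e^\beta\max(1,y)^\beta$ on $[0,D]$. Moreover, $P\{V_k>y\}\le C_0M^{-\alpha}\max(1,y)^{-\alpha}$. As $\beta-\alpha<-1$,
$$\mathrm Ee^{\ell V_k}=1+\int_0^D\ell e^{\ell y}P\{V_k>y\}\,dy\le\exp(C\ell M^{-\alpha}).$$
By Jensen's inequality and A.2,
$$\mathrm E\max_k\sum_iV_k^i\le\ell^{-1}\ln n+CNM^{-\alpha}\le 2\alpha D/\beta+CNM^{-\alpha}.$$
Multiply by $M/N$. □

For the rest of this subsection let $n=o(N^\alpha)$, that is, $p\to0$. Set
$$M=p^{-1/\alpha},\qquad\tau=n^{1/\alpha}M,\qquad\rho=p^{1-1/\alpha}+N^{-1/2}\ln N.$$
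Then $pM=M^{1-\alpha}=\tau/N=p^{1-1/\alpha}$ and $\tau\le N\lambda$. Define
$$A=\{\max_k\xi_k>\tau\},\qquad\hat p=\mathrm E_N1_A,\qquad\delta_k=\mathrm E_N[\xi_k1_A],\qquad\Lambda=\frac1N\max_{i,k}\xi_k^i .$$

By A.3, $\mathrm E\hat p\le C_0p$. Splitting $\xi_k$ at the level $M$ gives
$$\mathrm E\delta_k\le C\rho .\tag{2.2}$$
The same splitting and Lemma 2.2 give, for $b\ge\tau$,
$$\mathrm EU(b)\le Cb/N,\qquad\text{where } U(b)=\max_k\mathrm E_N\big[\xi_k1_A1\{\xi_k\le b\}\big].\tag{2.3}$$
On the event $\{N\Lambda\le b\}$ we have $\max_k\delta_k=U(b)$. Since $P\{\Lambda>y\lambda\}\le C_0y^{-\alpha}$, it follows that
$$\max_k\delta_k=O_P(\lambda).\tag{2.4}$$

We use two known inequalities, in which $\varepsilon_i,\varepsilon_{ij}$ are independent random signs.

- *Vector contraction* [12]. If $|\psi_i(s)-\psi_i(s')|\le\|\phi_i(s)-\phi_i(s')\|_2$ for all $s,s'$ in a countable set, then $\mathrm E\sup_s\sum_i\varepsilon_i\psi_i(s)\le\sqrt2\,\mathrm E\sup_s\sum_{i,j}\varepsilon_{ij}\phi_{ij}(s)$.
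- *Bernstein's maximal inequality* [3, Chapter 2]. Consider $n$ averages, each of $N$ independent centred variables that are bounded by $M$ and have variances at most $\sigma^2$. The expected maximum of their moduli is at most $C\big(\sigma\sqrt{\ln(2n)/N}+M\ln(2n)/N\big)$.

**Proposition 2.3.** Let A.2 and A.3 hold and $n=o(N^\alpha)$. Let $f:[0,\infty)\times\mathbb R^d\to\mathbb R$ be $L$-Lipschitz, with $|f(0,0)|\le L$. Then, for large $N$,
$$\mathrm E\sup_{x\in X,\,\|v\|\le V}\big|\mathrm E_N[f(Y_x,v)1_{A^c}]-\mathrm E_Ff(Y_x,v)\big|\le C\rho,$$
where $C$ depends only on $L,V,d,\alpha,C_0$.

*Proof.* Put $\tilde\xi_k=\xi_k1\{\xi_k\le M\}$ and $\tilde Y_x=x^T\tilde\xi$. Since $|f(\tilde Y_x,v)|\le CM$,
$$\big|\mathrm E_N[f(Y_x,v)1_{A^c}]-\mathrm E_Nf(\tilde Y_x,v)\big|\le CM\hat p+L\max_k\mathrm E_N\big[\xi_k1\{M<\xi_k\le\tau\}\big].$$
By Lemma 2.2 the right-hand side has mean at most $CpM$. Also, $\mathrm E_F(Y_x-\tilde Y_x)\le CpM$.

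It remains to bound $(\mathrm E_N-\mathrm E_F)f(\tilde Y_x,v)$. This process vanishes at $x=0$, so its two one-sided suprema are nonnegative and can be bounded separately. Apply symmetrization and vector contraction to $\pm f/L$, with $\phi_i=(\tilde Y_x^i,v)$. The expected supremum of the modulus is then at most
$$C\,\mathrm E\max_k\Big|\frac1N\sum_i\varepsilon_i\tilde\xi_k^i\Big|+CN^{-1/2}.$$
Here $\mathrm E_F\tilde\xi_k^2\le C(\ln N+pM^2)$ and $\ln(2n)\le C\min(\ln N,Np)$. Bernstein's maximal inequality bounds the display by $C\rho$. □

**Corollary 2.4.** Let A.1–A.3 hold and $n=o(N^\alpha)$. For every constant $a_0$,
$$\sup\big\{|u_N(x)-R_F(x,x^T\delta)|:\ x\in X,\ x^T\delta\le a_0\big\}=O_P(\rho).\tag{2.5}$$
If A.4 also holds, then with probability tending to one
$$u_N(x)\le C-\tfrac12c_1x^T\delta\quad\text{for all }x\in X.\tag{2.6}$$

*Proof.* Write $a=x^T\delta=\mathrm E_N[Y_x1_A]$ and $v_x=\mathrm E_Nh(Y_x)$. Use A.1 on $A$ and Proposition 2.3 on $A^c$. Uniformly on $X$,
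$$v_x=\mathrm E_Fh(Y_x)+ah_\infty+O_P(\rho).$$
Since $|g(y,v)-g_\infty y|\le C(1+\|v\|)$, we also have
$$u_N(x)=\mathrm E_N[g(Y_x,v_x)1_{A^c}]+ag_\infty+O\big(\hat p(1+\|v_x\|)\big).\tag{2.7}$$
With probability tending to one, $v_x$ stays in a fixed ball for all $x$ with $a\le a_0$. Thus Proposition 2.3 and the Lipschitz property of $g$ give (2.5).

With probability tending to one, $\mathrm E_N[Y_x1_{A^c}]$ and $\|v_x-ah_\infty\|$ are bounded by a constant on all of $X$. Then (2.7) gives
$$u_N(x)\le g(0,ah_\infty)+ag_\infty+C+C\hat p(1+a).$$
As $\hat p\to0$ in probability, (2.6) follows from A.4. □

### 2.3. Pareto markets

**Definition 2.5.** The returns form a *Pareto market* if $\xi_k=\eta_k+\zeta_k$, where

- the $\zeta_k$ are independent, with $P\{\zeta_k>y\}=y^{-\alpha}$ for $y\ge1$, and $\alpha>1$;
- $(\eta_k)$ is a fixed sequence of nonnegative, uniformly bounded random variables, independent of $(\zeta_k)$.

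Such a market satisfies A.3. Put
$$Z_i=\max_k\zeta_k^i,\qquad Z=\max_iZ_i,\qquad\Phi_N=Z/(N\lambda),$$
and let $k^*$ be the asset at which $Z$ is observed. Then $\Phi_N\Rightarrow\Phi$, where $\Rightarrow$ denotes convergence in distribution, and $\Lambda=\lambda\Phi_N+O(1/N)$.

The next lemma describes which sample paths a portfolio can produce. It places no upper bound on $n$.

**Lemma 2.6.** Consider a Pareto market under A.2. Let the numbers $t=t_N$ satisfy
$$t/N\to\infty,\qquad\liminf\, t/n^{1/\alpha}>0,\qquad j:=nNt^{-\alpha}\to\infty.$$
Put $J=\#\{i:Z_i>t\}$ and $S=\sum_{i:Z_i>t}t/Z_i$.

1. There is a random function $w:X\to[0,1]$ such that, with $o_P$ terms not depending on $x\in X$ or $m\ge0$,
$$\mathrm E_NY_x\le\lambda\big(w(x)\Phi_N+o_P(1)\big),\tag{2.8}$$
$$\sum_i\min(Y_x^i,m)\le m\big(J-S+o_P(j)\big)+t\big(1-w(x)+o_P(1)\big).\tag{2.9}$$

2. There is a random vector $z\ge0$ with $\|z\|_1\le S/t$ and $\sum_iz^T\xi^i\le J(1+o_P(1))$, such that $z^T\xi^i\ge1$ for at least $J-o_P(j)$ indices $i$.

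*Proof.* The assumptions imply $t=o(N\lambda)$, $n\to\infty$ and $t/n^{1/(2\alpha)}\to\infty$. Choose $\epsilon=\epsilon_N\to0$ so slowly that, for large $N$,
$$\epsilon t\ge\max(N,n^{1/(2\alpha)}),\qquad\text{and}\qquad\epsilon^{-2\alpha}\big(Nt^{-\alpha}+n^{-1}+j^{-1}\big)\to0.$$
Let
$$W(b)=\max_k\sum_i\big(\eta_k^i+\zeta_k^i1\{\zeta_k^i\le b\}\big).$$
Lemma 2.2, applied to $\zeta$ with $M=1$, gives $W(\epsilon t)=o_P(t)$ and $W(\epsilon N\lambda)=o_P(N\lambda)$.

Call an asset $k$ *large* if $\zeta_k^i>\epsilon N\lambda$ for some $i$. Let $w(x)$ be the total weight of the large assets. The probability that some asset exceeds this level twice is at most
$$nN^2(\epsilon N\lambda)^{-2\alpha}=\epsilon^{-2\alpha}/n\to0.$$
Outside this event, $\sum_iY_x^i\le w(x)Z+W(\epsilon N\lambda)$. This is (2.8).

Call an index $i$ *exceptional* if $Z_i>\epsilon N\lambda$, or if $\zeta_k^i>\epsilon t$ and $\zeta_k^{i'}>\epsilon t$ for some $k$ and some $i'\ne i$. The expected number of exceptional indices is at most
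$$\epsilon^{-\alpha}+nN^2(\epsilon t)^{-2\alpha}=o(j).$$
Put $\pi_i=0$ for exceptional $i$, and $\pi_i=\min(1,t/Z_i)$ otherwise. Then $\sum_i(1-\pi_i)\le J-S+o_P(j)$.

For each asset $k$, the inequality $\zeta_k^i>\epsilon t$ holds for at most one non-exceptional $i$. For a large asset it holds for none. Since $\pi_i\zeta_k^i\le t$,
$$\sum_i\pi_iY_x^i\le t(1-w(x))+W(\epsilon t).$$
Summing the inequalities $\min(Y_x^i,m)\le(1-\pi_i)m+\pi_iY_x^i$ proves (2.9).

Finally, let the asset $k(i)$ attain $Z_i$, and put $z=\sum e_{k(i)}/Z_i$, summed over the non-exceptional $i$ with $Z_i>t$. For each such $i$ we have $z^T\xi^i\ge1$ and
$$\sum_{i'}\xi_{k(i)}^{i'}\le Z_i+W(\epsilon t)\le Z_i\big(1+W(\epsilon t)/t\big).$$
This proves assertion 2. □

## 3. MAIN RESULTS

### 3.1. Consistency

**Theorem 3.1.** Let A.1–A.3 hold and $n=o(N^\alpha)$. If $\Lambda\to0$ in probability, then
$$\varphi(F^N)-\varphi(F)\to0,\qquad\varphi(F)-u_F(\hat x)\to0$$
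in probability. If $n=o(N^{\alpha-1})$, both differences are $O_P(\lambda+N^{-1/2}\ln N)$.

*Proof.* Fix $\epsilon>0$. For large $N$ we have $\epsilon N\ge\tau$, and $\max_k\delta_k=U(\epsilon N)$ on $\{\Lambda\le\epsilon\}$. Since $\epsilon$ is arbitrary, (2.3) shows that $\max_k\delta_k\to0$ in probability. By (2.5) and Lemma 2.1,
$$\sup_X|u_N-u_F|\le C\max_k\delta_k+O_P(\rho).$$
This proves the first assertion. The second follows from (2.4), because $p^{1-1/\alpha}\le\lambda\to0$. □

### 3.2. The limit problem and the convergence rate

**Theorem 3.2.** Let A.1–A.4 hold and $n=o(N^\alpha)$. Then
$$\varphi(F^N)=\max_{x\in X}R_F(x,x^T\delta)+O_P(\rho).\tag{3.1}$$
If, in addition, $\Lambda\to\infty$ in probability, then
$$\varphi(F^N)=\bar\varphi(F)+O_P(\rho+\Lambda^{-1}),\qquad\bar u_F(\hat x)=\bar\varphi(F)+O_P(\rho+\Lambda^{-1}).\tag{3.2}$$

*Proof.* At $x=0$, both $u_N(x)$ and $R_F(x,x^T\delta)$ equal $g(0,h(0))$. By (2.6) and Lemma 2.1 there is a constant $a_0$ such that, with probability tending to one, all maximizers of both functions satisfy $x^T\delta\le a_0$. Hence (2.5) gives (3.1). It also gives
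$$\varphi(F^N)\le\bar u_F(\hat x)+O_P(\rho)\le\bar\varphi(F)+O_P(\rho).\tag{3.3}$$

Now let $\Lambda\to\infty$. Take deterministic $x^*=x^*_N\in X$ and a bounded deterministic sequence $a^*=a_N^*\ge0$. Let $k$ be an asset with the largest observed return. As $\tau=o(N)$, we have $\delta_k\ge\Lambda>a^*$ with probability tending to one. On this event put
$$\epsilon=a^*/\delta_k,\qquad x=(1-\epsilon)x^*+\epsilon e_k\in X.$$
Then $\|x-x^*\|_1\le2a^*/\Lambda$ and, by (2.2),
$$0\le x^T\delta-a^*\le x^{*T}\delta=O_P(\rho).$$
From (2.5) and Lemma 2.1 we obtain, without using A.4,
$$\varphi(F^N)\ge u_N(x)\ge R_F(x^*,a^*)-O_P(\rho+\Lambda^{-1}).\tag{3.4}$$
Take for $(x^*,a^*)$ a solution of (2.1), which Lemma 2.1 permits. Together with (3.3), this proves (3.2). □

**Remarks.**

1. In a Pareto market with $n\sim N^\nu$ and $\alpha-1<\nu<\alpha$, Theorem 3.2 gives $P\{N^\beta|\varphi(F^N)-\bar\varphi(F)|>y\}\to0$ for all $y>0$ and
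$$\beta<\min\Big\{\frac12,\ \Big(1-\frac1\alpha\Big)\Big(1-\frac\nu\alpha\Big),\ \frac{\nu+1}\alpha-1\Big\}.$$

2. If $h_\infty=0$, then A.4 forces $g_\infty<0$, and so $\bar u_F=u_F$. Under A.4, a change of the limit problem therefore requires an unbounded inner function.

3. The marginal tails do not determine whether Theorem 3.1 or (3.2) applies. The multivariate Pareto distribution of the first kind (see [6, Section 2.3] for $n=2$) is the law of $\xi_k=1+\mathcal E_k/G$, with independent standard exponential variables $\mathcal E_k$ and an independent gamma variable $G$ of shape $\alpha$. For it, $N\Lambda=O_P(N^{1/\alpha}\ln N)$ whenever $n=o(N^\alpha)$, so Theorem 3.1 applies. For independent components with the same marginals, $\Lambda\to\infty$ as soon as $n/N^{\alpha-1}\to\infty$.

### 3.3. The critical number of assets

Let $\Gamma_1<\Gamma_2<\dots$ be the points of a unit-rate Poisson process on $(0,\infty)$.

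**Theorem 3.3.** Let A.1 and A.2 hold in a Pareto market with a single common factor, $\eta_k=\eta$. If $\lambda\to c\in(0,\infty)$, then
$$\varphi(F^N)\Rightarrow\sup_xR\Big(x,\ c\sum_kx_k\Gamma_k^{-1/\alpha}\Big).$$
The supremum is over finitely supported $x\ge0$ with $\sum_kx_k\le1$, and $R$ is formed with the infinite sequence $\xi_k=\eta+\zeta_k$.

*Proof.* Put $\chi_k=\max_i\zeta_k^i/N$. Then $\delta_k\ge\chi_k-\tau/N$.

For fixed $\epsilon>0$, the probability that some asset has two returns above $\epsilon N$ is $O(nN^{2-2\alpha})=o(1)$. Outside this event, $\delta_k\le\chi_k+C/N+U(\epsilon N)$. By (2.3), $\max_k|\delta_k-\chi_k|\to0$ in probability. Thus (2.4), (2.5) and Lemma 2.1 give
$$\varphi(F^N)=\Psi_n(\chi)+o_P(1),\qquad\Psi_n(\chi):=\max_{x\in X}R(x,x^T\chi).$$

By exchangeability of the assets, $\Psi_n$ is symmetric. We may therefore arrange $\chi$ in decreasing order and append zeros.

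The original $\chi_k$ are independent and identically distributed, with $nP\{\chi_k>y\}\to(c/y)^\alpha$. By the Poisson limit theorem for upper order statistics [15], the ordered sequence converges in finite-dimensional distributions to $(c\Gamma_k^{-1/\alpha})_k$. For nonnegative decreasing sequences, coordinatewise convergence to a null sequence is uniform. Hence the convergence in distribution holds in the supremum norm.

The functions $\Psi_n$ are Lipschitz in this norm, uniformly in $n$, and they increase to the supremum in the statement. The assertion follows. □

## 4. APPLICATION TO PORTFOLIO SELECTION

From now on $u_F$ is the criterion (1.2). For $\gamma\in(0,1)$ let
$$\mathrm{AVaR}_\gamma(Y)=\frac1\gamma\int_0^\gamma q_Y(s)\,ds,$$
where $q_Y$ is the quantile function of $Y$. The formula of Rockafellar and Uryasev [16] states that
$$\mathrm{AVaR}_\gamma(Y)=\max_{m\in\mathbb R}\big[m-\gamma^{-1}\mathrm E(m-Y)^+\big].$$

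**Theorem 4.1.** Let A.2 and A.3 hold, and let $\Lambda\to\infty$ in probability.

1. If $K>1/2$ and $n=o(N^\alpha)$, then (3.2) holds with
$$\bar u_F(x)=\begin{cases}\mathrm{AVaR}_{1/(2K)}(Y_x)&\text{if }P\{Y_x\le\mathrm E_FY_x\}<\frac1{2K},\\[2pt] u_F(x)&\text{otherwise.}\end{cases}\tag{4.1}$$
In the first case of (4.1), $\bar u_F(x)>u_F(x)$.

2. If $K=1/2$ and $n=o(N^{\alpha-1/(\alpha+1)})$, then both $\varphi(F^N)$ and $\hat x^T\mathrm E_F\xi$ equal $\max_k\mathrm E_F\xi_k+o_P(1)$.

*Proof.* With $m=\mathrm E_FY_x+a$ we have
$$R_F(x,a)=m-2K\,\mathrm E_F(m-Y_x)^+.$$
This function of $m$ is concave, with right derivative $1-2KP\{Y_x\le m\}$. Let $K>1/2$. If the derivative at $m=\mathrm E_FY_x$ is nonpositive, then $a=0$ is optimal. Otherwise the unrestricted maximum lies to the right of $\mathrm E_FY_x$ and exceeds $u_F(x)$. With Theorem 3.2, this proves assertion 1.

Let $K=1/2$. Then
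$$R_F(e_k,a)=\mathrm E_F\min(\xi_k,\mathrm E_F\xi_k+a)\ge\mathrm E_F\xi_k-Ca^{1-\alpha}.$$
Inequality (3.4), with $a^*$ arbitrarily large, gives $\varphi(F^N)\ge\max_k\mathrm E_F\xi_k-o_P(1)$.

For the converse, fix $\epsilon>0$ and put $B=\{\max_k\xi_k>\epsilon N\}$. Then
$$u_N(x)=\mathrm E_N\min(Y_x,\mathrm E_NY_x)\le\mathrm E_N[Y_x1_{A^c}]+U(\epsilon N)+\mathrm E_N1_B\cdot\max_k\mathrm E_N\xi_k .$$
By Proposition 2.3, the first term is $\mathrm E_FY_x+o_P(1)$ uniformly in $x$. The second has mean at most $C\epsilon$. By A.3, Proposition 2.3 and (2.4), the third is, for fixed $\epsilon$,
$$O_P\big(p^\alpha(1+\lambda)\big)=O_P(p^\alpha+\theta^{\alpha+1})=o_P(1).$$
Since $\epsilon$ is arbitrary, $u_N(x)\le\mathrm E_FY_x+o_P(1)$ uniformly in $x$. Apply this to $\hat x$. □

**Example.** For every $K>1/2$, the empirical solution can select the wrong class of assets. Let $q=1/(4K)$, $r=1/2-q/4$ and $\mu=\alpha/(\alpha-1)$. Let $\eta$ equal $0$ with probability $q$ and $1$ otherwise. Consider the Pareto market with $\eta_k=r$ for odd $k$ and $\eta_k=\eta$ for even $k$. Denote by $s(x)$ the total weight of the even assets.

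Applied to $\eta$ itself, the criteria (1.2) and (4.1) have the values $r-q/4$ and $r+q/4$. Jensen's inequality, conditionally on $\eta$, gives
$$u_F(x)\le\mu+r-s(x)q/4,\qquad\bar u_F(x)\le\mu+r+s(x)q/4.$$
By the law of large numbers, equal weights on the odd assets attain the first bound asymptotically. Equal weights on the even assets attain the second.

Hence $s(x)\to0$ along true solutions. If $n/N^{\alpha-1}\to\infty$ and $n=o(N^\alpha)$, however, Theorem 4.1 gives $s(\hat x)\to1$ in probability, and
$$\varphi(F)-u_F(\hat x)\ge\frac1{16K}-o_P(1).$$

The last theorem covers $K<1/2$ and shows that the exponents in Theorem 4.1 cannot be increased.

**Theorem 4.2.** Consider a Pareto market under A.2, with $p,\lambda,\theta$ given by (1.3).

1. If $K<1/2$ and $n/N^{\alpha-1}\to\infty$, then $\varphi(F^N)/\lambda\Rightarrow(1-2K)\Phi$.

2. If $K=1/2$ and $n/N^{\alpha-1/(\alpha+1)}\to\infty$, then
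$$\frac{\varphi(F^N)}\theta\Rightarrow\Big(\frac\Phi{\alpha+1}\Big)^{1/(\alpha+1)}.$$

3. If $K>1/2$ and $n/N^\alpha\to\infty$, then $\varphi(F^N)/p\to2K\kappa$ in probability, where $\kappa>0$ is the unique solution of $\mathrm E\min(1,\kappa/\Phi)=1/(2K)$.

*Proof.* The three growth conditions mean $\lambda\to\infty$, $\theta\to\infty$ and $p\to\infty$, respectively. With $m_x=\mathrm E_NY_x$,
$$u_N(x)=(1-2K)m_x+\frac{2K}N\sum_i\min(Y_x^i,m_x).\tag{4.2}$$

*Assertion 1.* Apply Lemma 2.6 with $t=\big(N\lambda\max(N,n^{1/\alpha})\big)^{1/2}$. Then $\mathrm EJ\le j=o(N)$ and $t=o(N\lambda)$. By (2.8) and (2.9), the last term of (4.2) is $o_P(\lambda)$ uniformly in $x$. Hence
$$\varphi(F^N)\le\lambda\big((1-2K)\Phi_N+o_P(1)\big).$$
Conversely, $u_N(e_{k^*})\ge(1-2K)\lambda\Phi_N$.

*Assertion 2.* Fix $r>0$ and apply Lemma 2.6 with $t=rN\theta$. Then
$$j=r^{-\alpha}N^{\alpha/(\alpha+1)},\qquad\lambda j/N=r^{-\alpha}\theta,\qquad nt^{-\alpha}\to0.$$
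Uniformly in $y\ge1$ we have $P\{Z_1>ty\}\sim n(ty)^{-\alpha}$. Therefore $\mathrm EJ\sim j$ and $\mathrm ES\sim j\alpha/(\alpha+1)$. Both variances are at most $j$, so $J/j\to1$ and $S/j\to\alpha/(\alpha+1)$ in probability.

By (2.8) and (2.9), uniformly in $x$,
$$\frac{u_N(x)}\theta\le w(x)\frac{\Phi_Nr^{-\alpha}}{\alpha+1}+(1-w(x))r+o_P(1)\le\max\Big\{\frac{\Phi_Nr^{-\alpha}}{\alpha+1},\,r\Big\}+o_P(1).\tag{4.3}$$

For the lower bound, take $z$ from Lemma 2.6 and put
$$s=(1+\lambda\Phi_NS/t)^{-1},\qquad m=s\lambda\Phi_N,\qquad x=se_{k^*}+mz.$$
Then $x\in X$ and $m_x\ge m$. Moreover, $Y_x^i\ge m$ for at least $J-o_P(j)$ indices. Thus
$$\frac{\varphi(F^N)}\theta\ge\frac{\Phi_Nr^{-\alpha}}{1+\frac\alpha{\alpha+1}\Phi_Nr^{-\alpha-1}}-o_P(1).\tag{4.4}$$

When $\Phi_N=(\alpha+1)r^{\alpha+1}$, the main terms of (4.3) and (4.4) both equal $r$. These terms are continuous in $(\Phi_N,r)\in(0,\infty)^2$, and $\Phi_N$ is tight in $(0,\infty)$. The two bounds hold simultaneously on any finite grid of values of $r$. Enlarging and refining the grid gives
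$$\varphi(F^N)/\theta=\big(\Phi_N/(\alpha+1)\big)^{1/(\alpha+1)}+o_P(1).$$

*Assertion 3.* The function $Q(r)=\mathrm E\min(1,r/\Phi)$ is continuous and increases strictly from $0$ to $1$, so $\kappa$ is well defined.

Apply Lemma 2.6 with $t=rn^{1/\alpha}$, for which $j=Nr^{-\alpha}$. The variables $Z_i/n^{1/\alpha}$ are independent, and their common law converges to that of $\Phi$. Hence, in probability,
$$\frac JN\to P\{\Phi>r\},\qquad\frac SN\to\sigma(r):=\mathrm E\Big[\frac r\Phi1\{\Phi>r\}\Big],\qquad1-\frac{J-S}N\to Q(r).$$
By (2.9) and (4.2),
$$u_N(x)\le m_x\big(1-2KQ(r)+o_P(1)\big)+2Krp\,(1+o_P(1)).$$
For $r>\kappa$, the coefficient of $m_x$ is negative with probability tending to one. Letting $r\downarrow\kappa$ gives the upper bound.

Now take $r=\kappa$ and $z$ from Lemma 2.6. We have $\mathrm E_N[z^T\xi]\le P\{\Phi>\kappa\}+o_P(1)$, which is less than $1$ with probability tending to one. On this event choose $\epsilon\ge0$ so that $z'=z+\epsilon e_{k^*}$ has $\mathrm E_N[z'^T\xi]=1$. Then $\epsilon\le N/Z=o_P(1/p)$, and
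$$\|z'\|_1\le\frac{\sigma(\kappa)+o_P(1)}{\kappa p}.$$
The criterion (1.2) is defined and positively homogeneous on the whole nonnegative orthant. Since $z'^T\xi^i\ge1$ for at least $J-o_P(j)$ indices,
$$u_N(z')\ge1-2KP\{\Phi\le\kappa\}-o_P(1)=2K\sigma(\kappa)-o_P(1).$$
The portfolio $z'/\|z'\|_1$ therefore has value at least $p\,(2K\kappa-o_P(1))$. □

## 5. DISCUSSION

The proof of Theorem 3.2 shows how the limit problem arises. A vanishing holding of an asset with one very large observation moves the inner sample expectation by a fixed amount. The true distribution of the portfolio return hardly changes, so the optimizer obtains the shift at no cost. In (1.2) this shift is the auxiliary variable of the Rockafellar–Uryasev formula.

The weight $K=1/2$ is the largest for which (1.2) is consistent with second-order stochastic dominance [13], and it has its own critical exponent. Beyond that exponent, the nearly optimal portfolio constructed for Theorem 4.2 puts the fraction $1/(\alpha+1)$ of the wealth into the asset with the record observation.

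When $\alpha$ is known, the effect can be removed by changing only the inner expectation. In the representation $g(y,v)=v-2K(v-y)^+$, use $v=\mathrm E_N\min(Y_x,M)$ with $M=p^{-1/\alpha}$. The set $A$ contributes at most $M\hat p=O_P(\rho)$ to this average, and $g$ is bounded for bounded $v$. Proposition 2.3 then shows that the modified objective is uniformly within $O_P(\rho)$ of $u_F$. This holds under A.2 and A.3, for every $K>0$ and $n=o(N^\alpha)$.

We do not claim that the rate in (3.2) is optimal. The boundary cases $n\asymp N^\alpha$ for $K>1/2$ and $n\asymp N^{\alpha-1/(\alpha+1)}$ for $K=1/2$ are not treated. Neither are short sales, heavy left tails or dependent observations.
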